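# Limits of Lazy Updating: Work–Regret Trade-offs for General Convex Regularizers on a Parameter Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous COMID keeps messages sparse by leaving the regularizer to the server. For the $L1$ and $L2$ norms the server can also update lazily, touching little more than the coordinates in each message. We prove that no algorithm combines lazy updating with COMID's regret for all convex Lipschitz regularizers.

Let the model lie in the unit ball of $\mathbb R^d$, let each of $T$ samples involve $s$ coordinates, and let the delay be $\tau$. The server knows the regularizer and computes for free, but makes only $p$ memory accesses per sample, amortized. With near-linear memory, the optimal deterministic regret for the worst regularizer is $\tilde\Theta(\min\{T,\sqrt{(1+\tau+d/p)T}\})$ whenever $psT\ge d^2$ or $p=\tilde O(s)$. Under the same conditions we determine the randomized regret for linear losses fixed in advance. There the cost of limited work saturates at $\tilde\Theta(d^{3/2}/p)$. For $p=\tilde O(s)$, a lower bound of $\tilde\Omega(\min\{T,\sqrt{Td/s},d^{5/4}/s\})$ holds even with randomization and any polynomial amount of memory. The bounds are unconditional, and the hard regularizers are non-explicit.

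## I. Introduction

Training on sparse data has two costs per sample: the data sent over the network and the memory touched at the server. Moving the regularizer to the server reduces the first. It keeps the second small only if the regularizer can be applied without a pass over the whole model. This paper determines, over a wide range of parameters, what it costs to avoid that pass.

### A. Asynch-COMID and Parameter Server

COMID [2] linearizes the losses $L_t$ and keeps the regularizer $r$ intact. Cheng, Li and Zhang [1] study its asynchronous version. In Euclidean geometry the step is
$$
w_{t+1}=\operatorname*{argmin}_w\Big\{\eta\langle L'_{t-\tau}(w_{t-\tau}),w\rangle+\eta r(w)+\tfrac12\|w-w_t\|^2\Big\}.
$$
Workers send only the sparse vectors $L_t'$. With $\bar\tau=\tau+1$ and a tuned step size, the regret is $O(\sqrt{\bar\tau T})$ for every convex Lipschitz $r$. This order is optimal in the worst case [3].

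### B. Lazy updating

The two applications in [1], FTRL-proximal and the $L2$ norm trick, have a further advantage: the server can postpone the regularization of a coordinate until that coordinate is needed [4], [5]. Sparse updates are also known for the $\ell_1$-ball [6] and for block-separable regularizers [7]. Asynchronous dual averaging handles generic convex constraints [8], but its general step uses the whole vector.

It is natural to ask whether the result of [1] can be improved so that server work is sparse for every regularizer. We allow any algorithm, tailored to the regularizer, and require only that it keep the regret bound.

### C. Limited switching and oracle bounds

The closest earlier results limit how often the model may change. With $J$ changes, the minimax regret against an adaptive adversary is $\Theta(T/\sqrt J)$ [9]. Against an oblivious adversary, randomization gives $\tilde O(\sqrt T+\sqrt d\,T/J)$ [12], following [10], [11]. Our upper bounds adapt these methods. Switching lower bounds do not bound work, because a lazy server can change every coordinate by writing one scale factor.

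Other lower bounds restrict access to the objective or the feasible set through an oracle [13], [14]. Our server has unrestricted access to $r$. We use Yao's cell-probe model [15] and a counting argument in the tradition of Miltersen [16]. The main task is to show that low regret forces the server to compute something hard, although it may choose its own iterates and violate constraints at a Lipschitz price.

### D. Summary

The contributions are as follows.

1. For deterministic servers with near-linear memory, work $p$ acts as an extra delay of $d/p$, up to logarithms, if $psT\ge d^2$ or $p=\tilde O(s)$. When $sT\ge d\bar\tau$, keeping COMID's regret for every regularizer requires work $\tilde\Omega(d/\bar\tau)$.
2. With near-linear memory and in the same two ranges, we give matching bounds for randomized servers on linear losses fixed in advance.
3. For work $\tilde O(s)$, we give a polynomial lower bound that holds with any polynomial amount of memory.

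Section II contains the statements and proofs. Section III illustrates the rates.

## II. Proof and analysis

### A. Notations, setting and assumptions

Unmarked norms are Euclidean, and $\mathcal W$ is the unit ball of $\mathbb R^d$. Coordinates are also called *keys*. The letter $c$ denotes positive absolute constants, and tildes hide powers of $\log(2dT)$.

The regularizer $r$ is convex and 1-Lipschitz on $\mathcal W$, with minimum $0$. Sample $t$ consists of a set $I_t$ of at most $s$ keys and a convex 1-Lipschitz loss $L_t$ that depends only on those keys. The regret is
$$
\max_{u\in\mathcal W}\sum_{t=1}^T\big[L_t(w_t)+r(w_t)-L_t(u)-r(u)\big].
$$

A **server** has $S$ memory cells of $b$ bits. A *probe* reads or writes one cell. The *state* consists of the clock $t$ and the memory contents, and it determines the model $w_t\in\mathcal W$. The model has $b$-bit fixed-point coordinates and need not be stored explicitly. Round $t$ runs two procedures.

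- **Pull** receives $t$ and $I_t$. It reads memory and returns the coordinates of $w_t$ in $I_t$. The worker then computes a subgradient $g_t$ of $L_t$ at $w_t$, supported on $I_t$ and of norm at most $1$.
- **Push** receives $t$ and, if $t>\tau$, the message $(I_{t-\tau},g_{t-\tau})$. It reads and writes memory.

Probes may be adaptive, and computation is free. The procedures and the initial memory may depend arbitrarily on $r$ and all parameters. Only the memory persists between rounds.

A server has **work $p$** if, for every sample sequence and every $t$, the first $t$ rounds use at most $pt$ probes. A randomized server is a distribution over deterministic servers. Its regret and probe count are measured in expectation on each fixed sequence.

We assume
$$
0\le\tau<T,\qquad p\ge20s,\qquad 5d\le S\le2^b,\qquad b\ge10\log_2(2dT),
$$
with all parameters integers. Let $\lambda=Sb/d\ge b$ be the number of memory bits per model coordinate. *Near-linear memory* means $\lambda=\tilde O(1)$.

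Define
$$
\mathcal R_{\det}=\sup_r\ \inf_{\text{deterministic servers}}\ \sup_{\text{sample sequences}}\text{regret}.
$$
Define $\mathcal R_{\rm rand}$ in the same way, with randomized servers and linear losses. All our lower bounds use linear losses only.

### B. Servers for every regularizer

The deterministic server below uses mini-batching. The randomized one uses the lazy leader of Kalai and Vempala [10], with a product noise in the spirit of [17].

**Theorem 1.** Both minimax regrets are $O(T)$, and
$$
\mathcal R_{\rm rand}\le\mathcal R_{\det}=O\big(\sqrt{(\bar\tau+d/p)T}\big),\qquad
\mathcal R_{\rm rand}=O\big(\sqrt{\bar\tau T}+d^{3/2}/p\big).
$$

*Proof.* A constant model gives $O(T)$.

Let $\mathcal E=\{(w,\rho):w\in\mathcal W,\ r(w)\le\rho\le2\}$, and let $W(\theta)$ be the projection of $-\eta\theta$ onto $\mathcal E$. Round $g_t$ toward zero to multiples of $\epsilon=1/(dT)$ and append a coordinate $1$. Call the result $\gamma_t$, so that $\|\gamma_t\|\le\sqrt2$.

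Fix a vector $\xi$ and indices $\nu(t)\ge0$ with $t-\Lambda\le\nu(t)\le t$. Apply the be-the-leader inequality with initial function $\langle\xi,\cdot\rangle+\|\cdot\|^2/(2\eta)$, and then nonexpansiveness of projection. For $U\in\mathcal E$ this gives
$$
\sum_t\langle\gamma_t,W(\gamma_{1:\nu(t)}+\xi)-U\rangle
\le\frac5{2\eta}+2\sqrt5\|\xi\|+2\eta\Lambda T,
$$
where $\gamma_{1:\nu}=\gamma_1+\dots+\gamma_\nu$. Publish the first $d$ coordinates of $W$, rounded toward zero. All rounding costs $O(1)$ in total. Taking $U=(u,r(u))$ and $\eta=(\Lambda T)^{-1/2}$ bounds the regret by
$$
O(\sqrt{\Lambda T}+\|\xi\|).\tag{1}
$$

The deterministic server takes $\xi=0$. It stores the sum of the received $\gamma_t$ and the published model, using at most $5s$ probes per round. Every $\lceil6d/p\rceil$ rounds it refreshes the model with at most $3d$ probes. Its work is at most $p$, and (1) holds with $\Lambda=\bar\tau+\lceil6d/p\rceil$.

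For the last claim we may assume $p\le d$. Put $\beta=\lceil25d/p\rceil$ and $J=\beta/\epsilon$. Give $\xi$ independent coordinates with
$$
\Pr(\xi_i=\epsilon h)=\frac{3(J-|h|)_+^2}{J(2J^2+1)},\qquad h\in\mathbb Z.
$$
A shift by one grid step changes the square root of this mass function by at most $\sqrt3/J$ in $\ell_2$. A shift by $h$ steps changes it by at most $|h|$ times as much. This Hellinger distance bounds total variation, and its square is subadditive over products. Hence $\xi$ and $\xi-\gamma_t$ are within $\sqrt6/\beta$ in total variation.

The server also stores $\xi$. On receiving $\gamma_t$, it applies a maximal coupling on the support of $\gamma_t$. This produces a new noise vector with the same law, equal to $\xi-\gamma_t$ except with probability at most $\sqrt6/\beta$. Only in the exceptional case does the perturbed sum change and the model need refreshing.

The expected work is at most $9s+5\sqrt6\,d/\beta\le p$. For fixed linear losses, expected regret depends only on the marginal laws of the models. So (1) applies with $\Lambda=\bar\tau$ and $\|\xi\|\le\beta\sqrt{d+1}$. ∎

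### C. Common tools for the lower bounds

**Removing the delay.** Take $r=0$, and let the loss be the first coordinate times a random sign that is redrawn every $\bar\tau$ rounds. Every server has expected loss zero. Khintchine's inequality then gives the known bound [3]
$$
\mathcal R_{\det}\ge\mathcal R_{\rm rand}\ge c\sqrt{\bar\tau T}.\tag{2}
$$
All the lower bounds below are at most $c\sqrt{Td/p}$, so they follow from (2) if $\tau\ge d/p$.

Suppose $\tau<d/p$. Each construction uses a fixed list of at most $2^{2bs}$ *test samples*. On these, a server without delay can simulate a delayed server using a queue of $2s\tau\le d$ cells and $4s$ extra probes per round. This changes $p,S,b$ by constant factors. We therefore assume $\tau=0$ in Subsections C–E.

**The form of the construction.** We split $w$ into an *address* $a$, *targets* $y$ and *tags* $z$. The losses push $a$ toward a codeword and reward changes in $y$. The regularizer requires $z$ to follow $y$ by a linear rule that depends on the codeword. There will be too many rules for short procedures to encode.

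Fix a threshold $q\ge s$ and let $a\in\mathbb R^n$, where $n=64bq$. The Gilbert–Varshamov bound provides, for every $h$, at least $e^{h/8}$ binary words of length $h$ with pairwise distance at least $h/4$. Let $\mathcal C\subset\{\pm1\}^n$ be such a code. Put
$$
\alpha=\frac1{2\sqrt n},\qquad F=\frac14\sqrt{\frac sn},\qquad
\pi_x(a)=1-\frac{\langle x,a\rangle}{n\alpha}\quad(x\in\mathcal C).
$$
Then $\pi_x(a)\ge0$ when $\|a\|_\infty\le\alpha$. Also $\pi_x(\alpha x)=0$, and $\pi_{x'}(\alpha x)\ge1/2$ for $x'\ne x$.

The adversary fixes $x\in\mathcal C$. A *mixed sample* is drawn as follows.

- With probability $1/2$, choose a uniform set $I$ of $s$ address keys and use the loss $-\sum_{i\in I}x_ia_i/\sqrt s$.
- With probability $1/4$, choose a uniform key of the current tag and use the zero loss.
- With probability $1/4$, use a one-key target loss, specified in each construction.

The first case contributes $F\pi_x(a)-F$ to the mean loss. This function is $1/4$-Lipschitz.

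The regularizer will be $r=\operatorname{dist}(\cdot,K)$ for a closed convex set $K$, on which unused coordinates are zero. Write $w'=(a',y',z')$ for the projection of $w$ onto $K$, and put $\rho=r(w)$. For every $1/4$-Lipschitz $f$,
$$
r(w)+F\pi_x(a)+f(w)\ \ge\ \rho/2+F\pi_x(a')+f(w').\tag{3}
$$

**Short programs.** A key is *slow* in a state if pulling it alone takes more than $q$ probes. The *short program* $\Pi$ of a deterministic server consists of its initial memory and the following decision trees, each cut off after $q$ probes:

- the pull for every clock value and single key;
- the whole round for every clock value and test sample.

Thus $\Pi$ identifies the slow keys and gives the answers for all other keys. It also simulates any run of test samples until more than $q$ probes have been used.

**Lemma 2.** Draw an independent random table for each $x\in\mathcal C$. Suppose that, for each $(\Pi,x)$, the event "$x$ is bad for $\Pi$" depends only on the table of $x$ and has probability at most $2^{-20}$. Then the tables can be fixed so that every short program has at most $|\mathcal C|/10$ bad addresses.

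*Proof.* A short program contains at most $2^{3bq}$ trees. Each has at most $2^{2bq}$ nodes, with labels of at most $3b$ bits. Including the initial memory, its description has at most $2^{8bq}<|\mathcal C|$ bits. So there are fewer than $2^{|\mathcal C|}$ short programs.

For a fixed program, the probability that at least a tenth of the addresses are bad is at most $2^{|\mathcal C|}2^{-20|\mathcal C|/10}=2^{-|\mathcal C|}$. A union bound finishes the proof. ∎

The conclusion covers every short program, including those of servers designed after the tables are fixed.

### D. Private tags: the cost of reading

Here the address is long, so that an accurate response requires many probes. Put
$$
B=\min\{d/p,\sqrt{sT/p}\}.
$$
For a sufficiently small absolute constant $c_0$, choose
$$
m=\lceil2560\lambda\rceil,\qquad k=\lfloor c_0B/\lambda^2\rfloor,\qquad q=160mpk.
$$
If $k=0$, Theorems 4 and 5 below follow from (2). Otherwise set
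$$
N=\min\Big\{\Big\lfloor\frac d{4m}\Big\rfloor,\Big\lfloor\frac T{2k}\Big\rfloor\Big\},\qquad
\ell=\Big\lfloor\frac d{4N}\Big\rfloor,\qquad
\delta=\frac1{2\sqrt{Nm}}.
$$
Since $d\ge B\ge\lambda^2/c_0$ and $T\ge B^2$, we have $N\ge1$ and $N\ell\ge d/8$. Moreover $n=O(c_0pB)$, whereas $d\ge pB$ and $sNm\ge pB/8$. For small $c_0$ it follows that $n\le d/2$ and $16n\le sNm$. Therefore
$$
n+N(m+\ell)\le d,\qquad F\ge2\delta.
$$

There are $N$ groups. Group $j$ has targets $y_j\in\mathbb R^m$ and a tag $z_j\in\mathbb R^\ell$. Let $\mathcal A\subset\{0,1\}^{\ell\times m}$ be a Gilbert–Varshamov code, and write $\bar A=A/(m\sqrt\ell)$. For any matrix with entries in $[-1,1]$, this scaling gives $\|\bar Ay\|\le\|y\|_1/m\le\|y\|$.

The table of $x$ consists of independent uniform matrices $A_{x,1},\dots,A_{x,N}\in\mathcal A$. Define $K$ by
$$
\|a\|_\infty\le\alpha,\qquad \|y\|_\infty\le\delta,\qquad
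\|z_j-\bar A_{x,j}y_j\|\le F\pi_x(a)\quad\text{for all }x,j.
$$
For $\|y\|_\infty\le\delta$, the point
$$
u(x,y)=\big(\alpha x,\ y,\ (\bar A_{x,j}y_j)_j\big)
$$
lies in $K\cap\mathcal W$. Indeed, its residual for any $x'\ne x$ is at most $\delta\le F/2$, and its squared norm is at most $3/4$.

Put $P(w)=r(w)+F\pi_x(a)$. By (3) with $f=0$,
$$
\|z_j-\bar A_{x,j}y_j\|\le2\rho+F\pi_x(a')\le4P(w).\tag{4}
$$

Let $\mathcal V=\{v\in\ell^{-1}\mathbb Z^m:1/4\le\|v\|_\infty\le1\}$. A $(j,v)$-*sample* is a mixed sample with tag $z_j$ and target loss $-v_iy_{j,i}/2$, where $i$ is uniform. Its mean loss is
$$
F\pi_x(a)-F-\frac{\langle v,y_j\rangle}{8m}.\tag{5}
$$
The test samples are all possible outcomes, together with the zero losses on single keys.

A *guessing rule* assigns a matrix $\hat A(\Pi,x,\sigma,j)\in\mathcal A$ to each short program, address, state and group, without using the tables. The guess is *right* if it equals $A_{x,j}$.

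**Lemma 3.** For any guessing rule, the tables can be fixed with the following property. For every $\Pi$, at least nine tenths of the addresses $x$ are *good*, meaning that in every state fewer than $N/10$ guesses are right.

*Proof.* There are at most $2^{2\lambda d}$ states. For fixed $(\Pi,x)$, a union bound over states and sets of groups bounds the failure probability by
$$
2^{2\lambda d}\,2^N\,2^{-N\ell m/80}\le2^{-\lambda d}\le2^{-20}.
$$
Apply Lemma 2. ∎

In both rules below, the guess is arbitrary if too few rounds remain for the simulation.

**Theorem 4.** $\mathcal R_{\det}\ge c\lambda^{-7/2}\sqrt{BT}$.

*Proof.* **Step 1: the guessing rule.** From a state $\sigma$, run two copies of the server, one on $(j,v)$-samples and one on $(j,-v)$-samples, with the same random choices. Before each round, stop both copies if any of the following holds:

- $k$ rounds have been completed;
- either copy has used more than $q$ probes since $\sigma$;
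- either copy has a slow key in group $j$.

Let $\theta$ be the number of completed rounds. It is a stopping time. Write $(y_h^\pm,z_h^\pm)$ for the group-$j$ coordinates of the two models in round $h$, and set
$$
Y^v=\mathbb E\sum_{h\le\theta}(y_h^+-y_h^-),\qquad
Z^v=\mathbb E\sum_{h\le\theta}(z_h^+-z_h^-).
$$
These vectors depend only on $(\Pi,x,\sigma,j,v)$. Say that $A\in\mathcal A$ *fits* if
$$
\|Z^v-\bar AY^v\|<\frac{\langle v,Y^v\rangle}{2m}\quad\text{for every }v\in\mathcal V.\tag{6}
$$

At most one matrix fits. To see this, let $A\ne A'$, and choose a column $\zeta$ of $A-A'$ with at least $\ell/4$ nonzero entries. Then $v=(A-A')^\top\zeta/\ell$ belongs to $\mathcal V$, and Cauchy–Schwarz gives
$$
\langle v,Y^v\rangle\le m\|(\bar A-\bar A')Y^v\|.
$$
If both matrices fit, the right side is strictly less than $\langle v,Y^v\rangle$, a contradiction.

Guess the matrix that fits, or a fixed default if none does. Fix the tables by Lemma 3. Given a server, fix a good address $x$.

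**Step 2: the adversary.** Run $H=\lfloor T/(2k)\rfloor\ge N$ trials, using each group at most $M=\lceil2H/N\rceil$ times. Before each trial, at most $N/2$ groups have reached this limit and fewer than $N/10$ are guessed right. So there is an available group $j$ and a direction $v$ for which $A_{x,j}$ violates (6).

Simulate the two copies for this $(j,v)$, and choose one by an independent fair coin. Play its $\theta$ samples against the real server. If group $j$ then has a slow key, add one zero-loss round that pulls it. A trial takes at most $k+1\le2k$ rounds. After the last trial, use zero losses.

Let $G$ be the sum of the target parts of all gradients. The regret against $u(x,-\delta\operatorname{sign}G)$ is
$$
\sum_t\big[L_t(w_t)+r(w_t)-L_t(u(x,0))\big]+\delta\|G\|_1.\tag{7}
$$
The added zero-loss rounds contribute nonnegatively to the sum. By (4), (5) and the stopping-time property, the other rounds of a trial contribute, in conditional expectation,
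$$
\frac12\mathbb E\sum_{h\le\theta}\big[P(w_h^+)+P(w_h^-)\big]-\frac{\langle v,Y^v\rangle}{16m}
\ge\frac18\|Z^v-\bar A_{x,j}Y^v\|-\frac{\langle v,Y^v\rangle}{16m}\ge0.
$$
Hence the expected regret is at least $\delta\,\mathbb E\|G\|_1$.

**Step 3: the size of $G$.** If $\theta<k$, the real trial uses more than $q$ probes with conditional probability at least $1/2$. All trials together use at most $2pkH$ probes. The expected number of early stops is therefore at most $4pkH/q\le H/2$, so the expected sum of the stopping times is at least $Hk/2$.

Let $\Delta_h$ be the contribution of trial $h$ to $G$. The fair coin makes these increments conditionally symmetric. A coordinate with $|v_i|\ge1/4$ is hit with probability $1/(4m)$ in each round. Its hits within one trial have the same sign and magnitude at least $1/8$. Thus $\sum_h\mathbb E\|\Delta_h\|\ge Hk/(64m)$, and
$$
\mathbb E\|G\|^2=\sum_h\mathbb E\|\Delta_h\|^2\ge\frac{Hk^2}{(64m)^2}.
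$$

For each target coordinate $i$ we have $\sum_h\Delta_{h,i}^2\le\Gamma:=Mk^2/4$. Let $G_{h,i}$ denote the partial sums. Symmetry and Doob's inequality $\mathbb E\max_hG_{h,i}^2\le4\mathbb EG_i^2$ give
$$
\mathbb EG_i^4=\mathbb E\sum_h\big(6G_{h-1,i}^2\Delta_{h,i}^2+\Delta_{h,i}^4\big)\le25\Gamma\,\mathbb EG_i^2.
$$
By Hölder's inequality, $\mathbb E|G_i|\ge\mathbb EG_i^2/(5\sqrt\Gamma)$. Since $NM\le3H$,
$$
\delta\,\mathbb E\|G\|_1\ge c\,\frac{k\sqrt H}{m^{5/2}}\ge c\lambda^{-7/2}\sqrt{BT}.
$$
The server is deterministic, so some fixed sequence attains at least this regret. ∎

**Theorem 5.** $\mathcal R_{\rm rand}\ge c\lambda^{-4}\min\{\sqrt{BT},B\sqrt d\}$.

*Proof.* A trial on group $j$ now consists of $k$ independent $(j,v)$-samples, for one uniform $v\in\{\pm1\}^m$. In each round let $\tilde z$ be $z_j$ with its slow entries replaced by zero. If earlier rounds of the trial used more than $q$ probes, replace all entries by zero. Let $\phi$ be the fraction of entries replaced.

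For a trial starting from $\sigma$, define
$$
e(A)=\mathbb E\|\tilde z-\delta\bar Av\|_1/\sqrt\ell,
$$
averaging over $v$, the samples and a uniform round. This function depends only on $(\Pi,x,\sigma,j)$. Guess a minimizer $\hat A\in\mathcal A$, and fix the tables by Lemma 3.

If $A\ne\hat A$, then $A-\hat A$ has at least $\ell/4$ nonzero rows. The inner product of each such row with $v$ has expected absolute value at least $1$. Consequently
$$
e(A)\ge\tfrac12\big(e(A)+e(\hat A)\big)\ge\frac\delta{8m}.\tag{8}
$$

The adversary draws $x$ uniformly and runs $\lceil N/2\rceil$ trials, on groups drawn uniformly without replacement. It then uses zero losses. This distribution does not depend on the server. The comparator is $u(x,y^*)$, where $y_j^*=\delta v$ for the direction used on group $j$, and $y_j^*=0$ for unused groups.

By (5) and (3), the conditional expected regret in a trial round is
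$$
X=P(w)+\frac{\delta m-\langle v,y_j\rangle}{8m}
\ge\frac\rho2+F\pi_x(a')+\frac{\|\delta v-y_j'\|_1}{8m}.
$$
It follows that $\|z_j-\delta\bar A_{x,j}v\|\le8X$. Every entry of $\delta\bar A_{x,j}v$ has magnitude at most $\delta/\sqrt\ell$, so
$$
\|\tilde z-\delta\bar A_{x,j}v\|_1/\sqrt\ell\le8X+\delta\phi.\tag{9}
$$

Average (9) over all randomness and all trial rounds. The address is bad with probability at most $1/10$. For a good address, the chosen group is guessed right with probability at most $1/5$, because at least $N/2$ groups remain. By (8), the left side averages at least $\delta/(16m)$.

The expected fraction of trials using more than $q$ probes is at most $pk/q$. The average fraction of slow tag keys is at most $4p/q$, because a uniform tag key is pulled with probability $1/4$. Hence $\mathbb E\phi\le5pk/q=1/(32m)$, and $\mathbb EX\ge\delta/(256m)$.

The final zero-loss rounds contribute nonnegatively. The expected regret is therefore at least $ck\sqrt N/m^{3/2}$. Substituting the parameters proves the claim. ∎

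### E. A shared tag: the cost of writing

The preceding construction needs $16n\le sNm$, which limits the address length at short horizons. We now use a short address and one long tag. The server may read the address, but each response requires it to write many cells.

Put
$$
D=\frac d{bp},\qquad \mu=\min\{\lambda,\sqrt d\}.
$$
Let $c_0$ be a sufficiently small absolute constant. If $D<c_0^{-2}$, Theorem 7 below follows from (2). Otherwise choose new parameters
$$
k=\min\{T,\lfloor c_0D\rfloor\},\quad
N=\min\{\lfloor T/k\rfloor,\lfloor c_0d/\mu\rfloor\},\quad
m=\min\{128\lceil\lambda\rceil,8N\},
$$
$$
q=1600p,\qquad Q=100pk,\qquad \ell=4\lfloor d/8\rfloor,\qquad \delta=\frac F{4\sqrt N}.
$$
Here $N\ge1$, and each of $n$, $Nm$ and $bQ$ is $O(c_0d)$. Thus
$$
n\le d/4,\qquad \ell\ge\max\{64,d/4\},\qquad Nm\le\ell/4,\qquad 6bQ\le\ell.
$$

There are $N$ groups of $m$ targets and a single tag $z\in\mathbb R^\ell$. The table of $x$ is a uniformly random $\ell\times Nm$ matrix $U_x$ with orthonormal columns. Define $K$ by
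$$
\|a\|_\infty\le\alpha,\quad y\ge0,\quad \sum_iy_{j,i}\le\delta\ \text{ for all }j,\quad
\|z-U_xy\|\le F\pi_x(a)\ \text{ for all }x.
$$
Every admissible $y$ has norm at most $F/4$. It follows that $(\alpha x,y,U_xy)\in K\cap\mathcal W$.

For fixed $x$, let $u_{j,i}$ be the columns of $U_x$, and let $V_j$ be the span of the columns outside group $j$. In a given state, let $E$ be the coordinate subspace of the slow tag keys. The state *serves* $(j,i)$ if
$$
\dim E\le\ell/4,\qquad \operatorname{dist}(z/\delta-u_{j,i},\ V_j+E)\le1/10.
$$
This property depends only on the short program, the state and $U_x$.

The *distance* between two states is the number of cells in which they differ, regardless of their clocks. Let $\Sigma$ be the set of states within distance $NQ$ of the initial state.

**Lemma 6.** The tables can be fixed so that, for every short program, at least nine tenths of the addresses have the following property. For every $\sigma\in\Sigma$ and every $j$, fewer than $m/2$ pairs $(j,i)$ are served by states within distance $Q$ of $\sigma$.

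*Proof.* Fix $(\Pi,x)$, a state and a pair $(j,i)$. Condition on all columns outside group $j$ and on any subset of the other columns in that group. Then $u_{j,i}$ is uniform on the unit sphere of their orthogonal complement, which has dimension $h'\in[3\ell/4,\ell]$.

If $\dim E\le\ell/4$, this complement contains a subspace of dimension $h=\ell/2$ orthogonal to $E$. Serving $(j,i)$ forces the projection of $u_{j,i}$ onto that subspace into a fixed ball of radius $1/10$. On the unit ball, the projection has density
$$
\frac{\Gamma(h'/2)}{\pi^{h/2}\Gamma((h'-h)/2)}(1-\|\xi\|^2)^{(h'-h-2)/2}\le(h/\pi)^{h/2},
$$
where $\Gamma(\cdot)$ is Euler's gamma function. The small ball has volume at most $(2\pi e/h)^{h/2}10^{-h}$. So the conditional probability of serving is at most $(2e/100)^{\ell/4}\le2^{-\ell}$.

Expose the columns of group $j$ one at a time. Any $m/2$ prescribed states serve $m/2$ prescribed distinct pairs in this group, respectively, with probability at most $2^{-\ell m/2}$.

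At most $2^{3bQ}\le2^{\ell/2}$ states lie within distance $Q$ of a given state. Also,
$$
|\Sigma|\le\min\{2^{2\lambda d},2^{3bNQ}\}\le2^{\ell m/16}.
$$
Take a union bound over $\sigma$, $j$, the served pairs and their serving states. The failure probability is at most
$$
2^{\ell m/16}\,N\,2^m\,2^{\ell m/4}\,2^{-\ell m/2}\le2^{-20},
$$
using $N\le\ell$, $m\ge8$ and $\ell\ge64$. Apply Lemma 2. ∎

**Theorem 7.**
$$
\mathcal R_{\rm rand}\ge c\sqrt{\frac s{bp}}\ \min\big\{T,\ \sqrt{TD},\ D\sqrt{d/\mu}\big\}.
$$

*Proof.* Fix the tables by Lemma 6. Draw $x$ and $i_1,\dots,i_N\in\{1,\dots,m\}$ independently and uniformly. Trial $j$ consists of $k$ mixed samples with target loss $-y_{j,i_j}$. After trial $N$, use zero losses. Compare with $(\alpha x,y^*,U_xy^*)$, where $y_j^*=\delta e_{i_j}$.

By (3), the conditional expected regret in a round of trial $j$ is
$$
X=r(w)+F\pi_x(a)+\frac{\delta-y_{j,i_j}}4
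\ge\frac\rho2+F\pi_x(a')+\frac{\delta-y'_{j,i_j}}4\ge0.
$$
The simplex constraint gives $\|y_j'-\delta e_{i_j}\|\le2(\delta-y'_{j,i_j})$. Hence
$$
\operatorname{dist}(z-\delta u_{j,i_j},V_j)\le\rho+F\pi_x(a')+2(\delta-y'_{j,i_j})\le8X.\tag{10}
$$

Choose a uniform round among the first $Nk$. The address fails the property in Lemma 6 with probability at most $1/10$. Each of the following events has probability at most $1/100$:

- the trials together use more than $NQ$ probes;
- the current trial uses more than $Q$ probes;
- more than a quarter of the tag keys are slow in the current round.

The first two bounds follow from Markov's inequality. For the third, such a round has conditional expected cost at least $q/16=100p$.

The index $i_j$ is independent of the state at the start of trial $j$. If the address has the property in Lemma 6 and that state lies in $\Sigma$, then $(j,i_j)$ can be served within distance $Q$ with probability at most $1/2$.

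So with probability at least $1-0.1-0.03-0.5>1/3$, the current state has $\dim E\le\ell/4$ and does not serve $(j,i_j)$. By (10), $X>\delta/80$ on this event. The expected regret is at least
$$
Nk\delta/240=Fk\sqrt N/960.
$$
Substituting the parameters proves the claim. ∎

### F. The trade-off between work and regret

**Corollary 8.**

(a) Suppose memory is near-linear, and either $psT\ge d^2$ or $p=\tilde O(s)$. Then
$$
\mathcal R_{\det}=\tilde\Theta\Big(\min\big\{T,\sqrt{(\bar\tau+d/p)T}\big\}\Big),
$$
$$
\mathcal R_{\rm rand}=\tilde\Theta\Big(\sqrt{\bar\tau T}+\min\big\{T,\sqrt{Td/p},\,d^{3/2}/p\big\}\Big).
$$

(b) Suppose memory is near-linear and $sT\ge d\bar\tau$. Then $\mathcal R_{\det}=\tilde O(\sqrt{\bar\tau T})$ requires $p=\tilde\Omega(d/\bar\tau)$, and work $O(s+d/\bar\tau)$ suffices.

(c) Suppose $p=\tilde O(s)$ and $b=O(\log(2dT))$, which permits any polynomial amount of memory. Then
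$$
\mathcal R_{\det}\ge\mathcal R_{\rm rand}=\tilde\Omega\big(\min\{T,\sqrt{Td/s},\,d^{5/4}/s\}\big).
$$

*Proof.* Theorem 1 gives all the upper bounds, and (2) gives the delay term.

For (a), if $psT\ge d^2$ then $B=d/p$, and Theorems 4 and 5 apply. Otherwise $p=\tilde O(s)$ and $T<d^2/p$. Theorem 7 then gives $\tilde\Omega(\min\{T,\sqrt{Td/p}\})$ for both kinds of server.

For (b), Theorem 4 forces $B=\tilde O(\bar\tau)$. Thus $p=\tilde\Omega(\min\{d/\bar\tau,sT/\bar\tau^2\})=\tilde\Omega(d/\bar\tau)$.

For (c), use $\mu\le\sqrt d$ in Theorem 7. ∎

## III. Illustration of the rates

The table evaluates Corollary 8(a) for one-key samples, no delay and near-linear memory. Entries are minimax regrets for the worst regularizer, up to logarithms. A lazy server has polylogarithmic work. The last column concerns linear losses fixed in advance.

| Samples $T$ | Work of order $d$ | Lazy, deterministic | Lazy, randomized |
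|---|---|---|---|
| $d$ | $d^{1/2}$ | $d$ | $d$ |
| $d^2$ | $d$ | $d^{3/2}$ | $d^{3/2}$ |
| $d^3$ | $d^{3/2}$ | $d^2$ | $d^{3/2}$ |

With as many samples as features, lazy servers suffer nearly linear regret. A deterministic lazy server keeps losing a factor of about $\sqrt d$ as the horizon grows. A randomized one recovers COMID's rate after about $d^3$ samples.

## IV. Conclusion and future work

Asynchronous COMID makes messages sparse for every convex Lipschitz regularizer, but its guarantee cannot be strengthened to include sparse server work. Under the conditions of Corollary 8(a), refreshing the whole model occasionally, on a fixed or random schedule, is optimal up to logarithms.

Several questions remain. Our bounds need not match when $psT<d^2$ and $p$ is polynomially larger than $s$. The randomized $d^{3/2}/p$ upper bound is proved only for linear losses. The full dependence on memory is undetermined. Finally, our regularizers come from a probabilistic construction with exponentially many constraints, and it would be useful to know which explicit regularizers are comparably hard.
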